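# HySST: A Counterexample to Its Near-Optimality Theorem and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the asymptotic near-optimality theorem of Wang and Sanfelice for HySST, a motion planner for hybrid systems. The theorem is false as stated. For any radii it allows, there is a scalar problem that satisfies its hypotheses and on which HySST never finds a motion plan. We give a short proof of a corrected statement. Suppose that the inflated dynamics are Lipschitz, sampling is uniform, the cost is additive and continuous, and a given motion plan has positive safety clearance. Fix $\varepsilon>0$. If the selection and pruning radii are small enough, and a root of the search tree is close enough to the start of that plan, then HySST almost surely finds a plan for the inflated system that costs at most $\varepsilon$ more. Neither the condition on the radii nor the condition on the root can be dropped. The proof shows that the set of state-cost pairs from which success is guaranteed is open and is preserved under backward steps. No controllability is needed.

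## I. Introduction

Sampling-based planners search for a safe trajectory by growing a tree of short simulated motions. The stable sparse RRT (SST) algorithm of Li, Littlefield, and Bekris [2] extends the cheapest vertex within distance $\delta_{BN}$ of a random state. It keeps one active vertex for each of a set of witness balls of radius $\delta_s$. Its analysis assumes Chow's controllability condition and covers an optimal trajectory by balls of radius $\delta>\delta_{BN}+2\delta_s$. Moncton and Frew [4] recently showed that pruning can permanently reject the segments constructed in that analysis. They repair the induction by following the cheaper vertices that cause the rejection. Their proof retains controllability and takes its selection, propagation, and cost estimates from [2].

Other planners have been analyzed through continuous dependence on the initial state. Examples are kinodynamic RRT [5], a deterministic search with grid pruning [6], and a discrete-time variant of SST with uniform vertex selection and separate witnesses at each depth [7].

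Wang and Sanfelice [1] extend SST to hybrid systems, using the inflation introduced in [3]. Their main theorem asserts that the resulting algorithm, HySST, is asymptotically near-optimal whenever $\delta_{BN}+2\delta_s<\delta$, without a controllability assumption. **That statement is false, so it cannot be proved at its stated strength.** We give a counterexample and prove a corrected version, Theorem 5.9, which differs in three respects.

1. The radii must lie below a threshold that depends on the problem, the plan, and the tolerance.
2. Some root must lie near the initial state of the plan.
3. Continuity of the cost must also cover changes of the initial state. The proof in [1] already uses this.

Examples show that the hypotheses of [1] are insufficient at each of these three points. In return, the cost tolerance is arbitrary, and optimality of the reference plan and non-degeneracy of the cost are not needed. The algorithm is unchanged, and the input of the plan may be any bounded measurable function.

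The proof uses no covering sequence of balls, closeness of hybrid arcs, recursion for probabilities, or sum of segment errors. A single open set replaces them. Several ingredients are borrowed:

- Lemma 5.6 and the selection argument in Lemma 5.7 are from [2, Lemmas 27 and 28], and are reproved here.
- Following generated vertices, whether or not they survive, appears in [4] and [7].
- Approximation by piecewise constant inputs is classical and is combined with pruning in [6].
- The state-cost viewpoint is that of [8], and reasoning backward from the goal goes back at least to [9].

Sections II–IV fix the model, the problem, and the algorithm. Section V proves the corrected theorem. Section VI gives the counterexamples.

## II. Notation and Preliminaries

### A. Notation

We write $\mathbb B$ for the closed Euclidean unit ball and $\mu$ for Lebesgue measure. The interior and closure of a set $S$ are $\operatorname{int}S$ and $\overline S$. The $L^1$ norm is $\|\cdot\|_1$.

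### B. Preliminaries

As in [1], a hybrid system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ has the form

$$
\mathcal H:\quad \dot x=f(x,u),\ \ (x,u)\in C;\qquad x^+=g(x,u),\ \ (x,u)\in D.
$$

Solution pairs $(\phi,u)$ are parameterized by the elapsed time $t$ and the number of jumps $j$. A solution pair with compact domain is a finite concatenation of pieces of two kinds.

- A *flow* is defined on an interval $[0,\tau]$ with $\tau>0$. Its input is bounded and measurable, its state is absolutely continuous, $\dot\phi=f(\phi,u)$ almost everywhere, and $(\phi(t),u(t))\in C$ for $0<t<\tau$.
- A *jump* goes from $x$ to $g(x,u)$, where $(x,u)\in D$.

At a junction, the concatenation takes the value of the later piece.

For $\delta_f>0$, the *inflation* $\widehat{\mathcal H}$ has the same maps $f$ and $g$, and the sets

$$
\widehat C=C+\delta_f(\mathbb B\times\mathbb B),\qquad \widehat D=D+\delta_f(\mathbb B\times\mathbb B).
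$$

The projections of $\widehat C$ and $\widehat D$ onto the state space are denoted $C'$ and $D'$. Their projections onto the input space are denoted $U_C$ and $U_D$.

## III. Problem Statement

Let $X_0,X_f\subset\mathbb R^n$ be the initial and final sets, and let $X_u\subset\mathbb R^n\times\mathbb R^m$ be the unsafe set. A *motion plan* is a solution pair that starts in $X_0$, ends in $X_f$ at its last hybrid time $(T,J)$, and avoids $X_u$. It is *optimal* if it minimizes a given cost $c(\phi)\ge0$ among motion plans. The *inflated problem* is obtained by replacing $\mathcal H$ with $\widehat{\mathcal H}$.

**Definition 3.1 (Safety clearance).** A motion plan $(\phi,u)$ has safety clearance $\sigma>0$ if

1. $\phi(0,0)+\sigma\mathbb B\subset X_0$;
2. $(\phi(t,j)+\sigma\mathbb B)\times(u(t,j)+\sigma\mathbb B)$ is disjoint from $X_u$ for all $(t,j)$ in its domain;
3. $\phi(T,J)+\sigma\mathbb B\subset X_f$.

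In [1], the symbol $\delta_s$ denotes both this clearance and the pruning radius. Identifying the two would make the hypotheses unsatisfiable, so we reserve $\delta_s$ for the radius. Throughout,

$$
\delta:=\min\{\sigma,\delta_f\},\qquad \rho:=\delta_{BN}+2\delta_s .
$$

**Claim 3.2 (Main theorem of [1]).** Suppose that $f$ and $g$ are Lipschitz, and that HySST samples uniformly, using constant inputs during flows. Suppose that $c$ is additive, monotone, non-degenerate, and Lipschitz among flows and among jumps with a common initial state [1, Assumption 5.1]. Suppose that an optimal plan $(\phi^*,u^*)$ has safety clearance $\sigma>0$, and that $\rho<\delta$. Then, for some $\alpha\ge0$, the probability that HySST finds a plan for the inflated problem with

$$
c(\phi)\le(1+\alpha\delta)\,c(\phi^*)\tag{1}
$$

tends to one as the number of iterations grows.

Section VI tests this claim on the following problem.

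**Example 3.3 (Doubling system).** Fix an integer $N\ge4$ and put $\theta=3/(2^{N-1}-1)$. Let $n=m=1$, $\delta_f=1$, and

$$
g(x,u)=\max\{0,\,2x+\theta\},\quad D=[-4,4]\times[-1,1],\quad f\equiv1,\quad C=\{(10,0)\},
$$

$$
X_0=[-4,-2],\qquad X_f=[2,4],\qquad X_u=\emptyset,\qquad c(\phi)=T+J.
$$

The flow set is never reached and serves only to make the flow sampler well defined. Every solution from $X_0$, with or without inflation, visits the states

$$
x_j=(2^{j-1}-1)\theta,\qquad j=1,2,\dots
$$

Since $x_{N-1}=(3-\theta)/2<2$ and $x_N=3$, the plan that starts at $-3$ and makes $N$ jumps with zero input is optimal. Its safety clearance is $1$, so $\delta=1$.

## IV. The HySST Algorithm

We describe [1, Algorithms 1–3] as applied to the inflated problem. Each vertex carries a *pair* $(x,b)$, consisting of its state and the cost of its path from a root. A *move* is either a flow move $(u,\tau)\in U_C\times[0,T_m]$, which holds the input $u$ for time $\tau$, or a jump move $u\in U_D$. The parameters $T_m,\delta_{BN},\delta_s>0$ and $p_n\in(0,1)$ are fixed.

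HySST first draws finitely many roots $x$ from $X_0$ and *offers* each pair $(x,0)$ to Step 3. It then repeats the following steps.

**Step 1 (Selection).** With probability $p_n$, draw $x_{rand}$ from $\overline{C'}$. Otherwise draw it from $D'$. Select the cheapest active vertex whose state is within $\delta_{BN}$ of $x_{rand}$ and lies in a prescribed set $X_c\supset\overline{C'}$ or $X_d\supset D'$, respectively. The fallback rule used when no vertex qualifies plays no role below.

**Step 2 (Propagation).** Let $(x,b)$ be the selected pair. Draw a flow move if $x\in\overline{C'}$ and a jump move if $x\in D'$. If both apply, each type has a fixed positive probability. Suppose that the move produces a solution pair of $\widehat{\mathcal H}$ that starts in $\widehat C$ or $\widehat D$, according to its type, and avoids $X_u$. Then offer its final state, together with $b$ plus its cost.

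**Step 3 (Pruning).** For an offered pair $(x,b)$, take the witness nearest to $x$. If no witness is within $\delta_s$, make $x$ a new witness instead. If this witness has no representative, or has one of cost greater than $b$, the offer becomes an active vertex and the new representative. Any previous representative is deactivated. Otherwise the offer is rejected. Inactive leaves are deleted.

Ties are broken by a fixed rule. The input at the landing point of a jump is not specified in [1] and is overwritten by concatenation. We take it to be any safe value, when one exists.

The path to a vertex with state in $X_f$ gives a motion plan. A root in $X_f$ counts as a plan of cost zero.

## V. Asymptotic Near-Optimality Analysis

Since HySST runs on $\widehat{\mathcal H}$, the assumptions concern that system.

**Assumption 5.1.** The cost is defined on the trajectories of $\widehat{\mathcal H}$ with compact domain and is additive under concatenation. Among flows, and among jumps, $c(\phi')\to c(\phi)$ as $d(\phi',\phi)\to0$. For flows of durations $\tau'$ and $\tau$,

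$$
d(\phi',\phi)=|\tau'-\tau|+\max_{0\le t\le\min\{\tau,\tau'\}}|\phi'(t)-\phi(t)|.
$$

For jumps, $d$ is the larger of the distance between the initial states and the distance between the final states.

**Remark 5.2.** Hybrid time $T+J$ satisfies this assumption. The proof in [1] applies its Lipschitz bounds on $c$ to pieces with different initial states, and in that form they imply the continuity required here. The term $|\tau'-\tau|$ only weakens the requirement. Without it, a flow would cost the same as each of its initial segments.

**Assumption 5.3.** Roots, states, and moves are drawn uniformly, with fresh randomness at each draw. In particular, the sampled sets have finite measure.

**Assumption 5.4.** On $\widehat C$, the map $f$ is Lipschitz in $x$ and in $u$, with constants $K^f_x$ and $K^f_u$. On $\widehat D$, the map $g$ is Lipschitz in $x$ and in $u$, with constants $K^g_x$ and $K^g_u$.

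**Definition 5.5 (Regular move).** A flow move $(u,\tau)$ is *regular at $x$* if $0<\tau<T_m$ and the solution of $\dot\phi=f(\phi,u)$ from $x$ satisfies $(\phi(t),u)\in\operatorname{int}(\widehat C\setminus X_u)$ on all of $[0,\tau]$. A jump move $u$ is *regular at $x$* if $(x,u)\in\operatorname{int}(\widehat D\setminus X_u)$ and every state near $g(x,u)$ admits a safe input.

A regular move $a$ at $x$ always results in an offer. Let $F(x,a)$ be its final state and $\ell(x,a)$ its cost. For each type of move, the following holds:

> **(R)** The set of $(x,a)$ with $a$ regular at $x$ is open, and $F$ and $\ell$ are continuous on it.

For jumps, this follows from continuity of $g$ and $c$. For flows, it follows from continuity of $c$ and the standard theorem on continuous dependence [10, Ch. V]. That theorem concerns a vector field that is locally Lipschitz in state and parameter on an open set. It says that a solution on a compact interval persists on a slightly longer interval for nearby initial states and parameters, and varies continuously with them in the uniform norm.

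The first lemma shows that a rejected or pruned offer always leaves a substitute.

**Lemma 5.6.** Once $(x,b)$ has been offered, there is at all later times an active vertex within $2\delta_s$ of $x$ whose cost is at most $b$.

*Proof.* After the offer, some witness within $\delta_s$ of $x$ has a representative of cost at most $b$. Witnesses are never moved or removed. A representative is active, lies within $\delta_s$ of its witness, and is replaced only by a cheaper one. ∎

The next lemma is the only probabilistic estimate needed for the iterations. Write

$$
Q_r(x,b):=(x+r\mathbb B)\times(-\infty,b].
$$

**Lemma 5.7.** Suppose Assumption 5.3 holds. Let $r\ge0$ and $R>r+\rho$, and let $x+R\mathbb B\subset S$, where $S$ is $\overline{C'}$ or $D'$. Let $Z$ be a Borel set of pairs. Suppose that Step 2 offers a pair in $Z$ with probability at least $p>0$ whenever the selected pair is in $Q_R(x,b)$. Then, almost surely, if HySST offers a pair in $Q_r(x,b)$, it also offers a pair in $Z$.

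*Proof.* Put $\eta=\min\{\delta_{BN},R-r-\rho\}$. Suppose that a pair in $Q_r(x,b)$ has been offered by iteration $k$. By Lemma 5.6, each later iteration begins with an active vertex $v$ within $r+2\delta_s$ of $x$ and of cost at most $b$.

The ball of radius $\eta$ around $v$ lies in $S$. If $x_{rand}$ is drawn from $S$ and falls in this ball, then $v$ is eligible in Step 1. The selected vertex then has cost at most $b$ and lies within $r+2\delta_s+\eta+\delta_{BN}\le R$ of $x$. Hence, given the past, each later iteration offers a pair in $Z$ with probability at least

$$
q=\min\{p_n,1-p_n\}\,\frac{\mu(\eta\mathbb B)}{\mu(S)}\,p>0.
$$

The next $i$ iterations all fail to do so with probability at most $(1-q)^i$. Let $i\to\infty$, and take the union over $k$. ∎

Now let $\psi^*=(\phi^*,u^*)$ be a motion plan for $\mathcal H$ with safety clearance $\sigma$. By the definition of $\delta$,

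$$
(\phi^*(t,j)+\delta\mathbb B)\times(u^*(t,j)+\delta\mathbb B)\subset\widehat C\setminus X_u\tag{2}
$$

at interior times of flows. The same inclusion holds with $\widehat D$ at the start of each jump. Together with the clearance at the landing points, this shows that every jump of $\psi^*$ is a regular move. Its flows can be approximated by regular moves.

**Lemma 5.8.** Suppose Assumption 5.4 holds, and let $(\phi,u)$, defined on $[0,\tau]$, be a flow of $\psi^*$. Then $\phi$ is a uniform limit of trajectories on $[0,\tau]$ generated from $\phi(0)$ by finite sequences of regular flow moves.

*Proof.* Take $h\in(0,T_m)$ so small that $|\phi(t)-\phi(s)|\le\delta/4$ whenever $|t-s|\le h$. Choose a step function $w$, with steps of length at most $h$, such that $\|u-w\|_1\le h$. In each step $I$, choose an interior time $s_I$ at which $|u-w|$ is at most its mean over $I$. Set $u_h=u(s_I)$ on $I$. Then $\|u_h-w\|_1\le h$, so $\|u_h-u\|_1\le2h$.

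By (2) at time $s_I$, we have $(y,u(s_I))\in\operatorname{int}(\widehat C\setminus X_u)$ whenever $t\in\overline I$ and $|y-\phi(t)|\le\delta/2$. Let $\phi_h$ be the solution from $\phi(0)$ with input $u_h$. As long as it stays within $\delta/2$ of $\phi$,

$$
|\phi_h(t)-\phi(t)|\le K^f_x\int_0^t|\phi_h(s)-\phi(s)|\,ds+2hK^f_u .
$$

Grönwall's inequality gives $|\phi_h(t)-\phi(t)|\le2hK^f_ue^{K^f_x\tau}$. For small $h$, this bound is less than $\delta/2$. Thus $\phi_h$ exists on $[0,\tau]$, each of its steps is a regular move, and $\phi_h\to\phi$ uniformly as $h\to0$. ∎

We can now state and prove the main result.

**Theorem 5.9.** Suppose Assumptions 5.1, 5.3, and 5.4 hold for some $\delta_f>0$. Let $(\phi^*,u^*)$ be a motion plan for $\mathcal H$ with safety clearance $\sigma>0$. For every $\varepsilon>0$, there is $r\in(0,\sigma]$, independent of the radii and the roots, with the following property.

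If $\delta_{BN}+2\delta_s<r$ and some root lies in $\phi^*(0,0)+r\mathbb B$, then, almost surely, from some iteration on, the search tree contains a motion plan for the inflated problem with

$$
c(\phi)\le c(\phi^*)+\varepsilon.
$$

In particular, given such roots, the probability of having found such a plan tends to one. When $c(\phi^*)>0$, the choice $\varepsilon=\alpha\delta\,c(\phi^*)$ gives (1) for any prescribed $\alpha>0$.

*Proof.* Put $\beta=c(\phi^*)+\varepsilon$. Say that a run *succeeds* if, from some iteration on, its tree contains a plan of cost at most $\beta$. Call a pair $(x,b)$ *winning with margin $r>0$* if the following holds for all radii with $\rho<r$ and every finite set of roots: almost surely, a run that offers a pair in $Q_r(x,b+r)$ succeeds. Any smaller positive number is then also a margin. It suffices to show that $(\phi^*(0,0),0)$ is winning.

*(a) The set of winning pairs is open.* Let $(x,b)$ have margin $r$, and let $|x'-x|\le r/2$ and $|b'-b|\le r/2$. Then $Q_{r/2}(x',b'+r/2)\subset Q_r(x,b+r)$, so $(x',b')$ has margin $r/2$.

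*(b) If $x\in\operatorname{int}X_f$ and $b<\beta$, then $(x,b)$ is winning.* Choose $r$ with $x+2r\mathbb B\subset X_f$ and $b+r\le\beta$. Since $\rho<r$ implies $2\delta_s<r$, Lemma 5.6 shows that $r$ is a margin.

*(c) If $a$ is regular at $x$ and $(x^+,b^+)=(F(x,a),\,b+\ell(x,a))$ is winning, then $(x,b)$ is winning.* Let $r^+$ be a margin for $(x^+,b^+)$. By (R), there is $r\in(0,r^+/2]$ such that, whenever $|y-x|\le2r$ and $|a'-a|\le r$, the move $a'$ is regular at $y$ and

$$
|F(y,a')-x^+|\le r^+,\qquad \ell(y,a')\le\ell(x,a)+r^+/2 .
$$

Regularity implies that $x+2r\mathbb B$ lies in $C'$ or $D'$, according to the type of $a$. From any pair in $Q_{2r}(x,b+r)$, Step 2 draws such an $a'$ with probability bounded below by a positive constant. It then offers a pair in $Z=Q_{r^+}(x^+,b^++r^+)$. When $\rho<r$, Lemma 5.7 applies with $R=2r$. Hence an offer in $Q_r(x,b+r)$ almost surely leads to an offer in $Z$, and so to success.

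Now split $\psi^*$ into its finitely many flows and jumps. Let $z_0,\dots,z_N$ be the pairs of state and accumulated cost at their endpoints. The pair $z_N$ is winning by (b). Suppose that $z_i$ is winning, with $i\ge1$.

If the $i$th piece is a jump, then $z_{i-1}$ is winning by (c). If it is a flow, Lemma 5.8 and Assumption 5.1 give finite sequences of regular moves from $z_{i-1}$ whose final pairs converge to $z_i$. By (a), one of these final pairs is winning. Applying (c) backward along that sequence shows that $z_{i-1}$ is winning.

By induction, $z_0=(\phi^*(0,0),0)$ is winning. ∎

**Remark 5.10.** With $M$ uniform roots and $\rho<r$, the limiting probability of success is at least $1-(1-\mu(r\mathbb B)/\mu(X_0))^M$. This bound uses item 1 of Definition 3.1, but the proof above does not. If $X_0$ is a single point and items 2 and 3 hold, the root condition is automatic.

The remaining results supplement the theorem. The first removes the conditions on the radii and the roots by changing how the algorithm is run. The idea of shrinking the radii is that of SST\* [2].

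**Corollary 5.11.** Suppose Assumptions 5.1, 5.3, and 5.4 hold and $\psi^*$ has positive safety clearance. Take any $\delta_{BN},\delta_s>0$. Interleave independent copies of HySST, the $i$th with its own roots and with radii $2^{-i}\delta_{BN}$ and $2^{-i}\delta_s$. Use a fixed schedule that gives each copy infinitely many iterations. Then, for every $\varepsilon>0$, the probability that some copy has found a plan for the inflated problem of cost at most $c(\phi^*)+\varepsilon$ tends to one.

*Proof.* Let $r$ be as in Theorem 5.9. All but finitely many copies meet the condition on the radii. Each meets the root condition independently, with probability at least $\mu(r\mathbb B)/\mu(X_0)>0$. Almost surely, some copy meets both. ∎

For piecewise constant inputs and Lipschitz costs, the threshold can be made explicit.

**Proposition 5.12.** Suppose Assumptions 5.1, 5.3, and 5.4 hold, with $|c(\phi')-c(\phi)|\le Kd(\phi',\phi)$ for some $K>0$. Let $\psi^*$ have safety clearance $\sigma$ and consist of moves $a_1,\dots,a_N$ through states $x_0,\dots,x_N$, with flow durations $\tau_i\in(0,T_m)$. Put $\lambda_i=e^{K^f_x\tau_i}$ for a flow and $\lambda_i=\max\{1,K^g_x\}$ for a jump. Let $r_0$ be the distance from $x_0$ to the nearest root, and define

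$$
e_0=r_0+\rho,\qquad e_i=\lambda_ie_{i-1}+\rho.\tag{3}
$$

If $e_N<\delta$, then HySST almost surely finds a plan for the inflated problem of cost at most $c(\phi^*)+NK\delta$.

*Proof.* For $\eta>0$, define $R_i=r_i+\rho+\eta$ for $i\ge0$ and $r_i=\lambda_iR_{i-1}+\eta$ for $i\ge1$. The $R_i$ increase with $i$, and $R_N\to e_N$ as $\eta\to0$. Fix $\eta$ with $R_N<\delta$.

Apply $a_i$ at any $y\in x_{i-1}+R_{i-1}\mathbb B$. By Grönwall's inequality or the Lipschitz bound on $g$, the result stays within $\lambda_iR_{i-1}<r_i<\delta$ of the $i$th piece of $\phi^*$. Thus $a_i$ is regular at $y$, and

$$
|F(y,a_i)-x_i|<r_i,\qquad \ell(y,a_i)<\ell(x_{i-1},a_i)+K\delta.
$$

By (R) and compactness, these three properties hold for all such $y$ and all moves in one neighborhood of $a_i$. Applying Lemma 5.7 $N$ times almost surely yields an offer in $Q_{r_N}(x_N,c(\phi^*)+NK\delta)$. Since $r_N+2\delta_s<\delta$, Lemma 5.6 completes the proof. ∎

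## VI. HySST on the Doubling System

We return to Example 3.3 to show why the corrections are needed. The first obstruction is that short edges may never leave a witness ball. This effect is mentioned in [4] as a consideration in choosing the propagation time.

**Proposition 6.1.** Let $\delta_{BN},\delta_s,\delta>0$ satisfy $\delta_{BN}+2\delta_s<\delta$. There is a problem satisfying every hypothesis of Claim 3.2 with these values on which HySST never finds a motion plan, whatever its roots.

*Proof.* By rescaling states and inputs, assume $\delta=1$, so that $\delta_s<1/2$. Take Example 3.3 with $N$ so large that $\theta\le\delta_s$.

The maps $f$ and $g$ are globally Lipschitz. The sampled sets are bounded and have positive measure, so uniform sampling is well defined. The cost is additive and monotone. Every jump costs $1$, which gives the Lipschitz and non-degeneracy conditions at jumps. The system $\mathcal H$ has no flow of positive duration, so the conditions on flows in [1, Assumption 5.1] hold trivially. Example 3.3 exhibits an optimal plan with clearance $1$. Thus all the hypotheses hold.

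Every edge from a root is a jump to $0$ and offers $(0,1)$. At the first such offer, all witnesses lie in $X_0$, at distance at least $2$ from $0$. Hence $0$ becomes a witness, with a representative of cost $1$.

Every edge from that representative offers $(\theta,2)$. The nearest witness is $0$, it is within $\delta_s$, and its representative is cheaper. The offer is therefore rejected. By induction on the iterations, all vertices have states in $X_0\cup\{0\}$, which is disjoint from $X_f$. ∎

**Remark 6.2.** The argument in the report version of [1] fails at its propagation lemmas. They assert that, from any state within $\delta$ of the start of a piece, a random move lands arbitrarily near its end with positive probability. This is a steering property, and Lipschitz continuity does not imply it. In Example 3.3, every jump from $x_{N-1}-1$ lands at $1$, at distance $2$ from $x_N$. In terms of (3), the condition $\rho<\delta$ amounts to taking every $\lambda_i$ to be zero.

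**Remark 6.3.** The exponential growth in (3) cannot be avoided in general. In Example 3.3 with a root at $-3$, Proposition 5.12 guarantees success when $\rho<1/(2^{N+1}-1)$. The proof of Proposition 6.1 gives failure when $3/(2^{N-1}-1)\le\delta_s<1/2$. Both thresholds have order $2^{-N}$.

The other two obstructions persist however small the radii are. Both examples below satisfy the hypotheses of Claim 3.2 whenever $\rho<1$, with the same optimal plan as before.

**Example 6.4 (Roots).** In Example 3.3, enlarge $X_0$ to $[-9,-7]\cup[-4,-2]$. Since $C'=[9,11]$ and $D'=[-5,5]$, no move is available in $[-9,-7]$. With probability $2^{-M}$, all $M$ roots fall in that interval, and no plan is ever found.

**Example 6.5 (Cost).** In Example 3.3, let a jump from $x\ne-3$ cost $1+1/|x+3|$, and let a jump from $-3$ cost $1$. Jumps with a common initial state have equal costs, so [1, Assumption 5.1] still holds. For any $\beta>0$, there is a positive probability that all roots lie within $1/\beta$ of $-3$ and none equals $-3$. Every plan found then costs more than $\beta$. Hence, for every $\alpha$, the probability of achieving (1) stays bounded away from one.

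## VII. Conclusion

The hypotheses stated in [1] do not ensure that HySST finds any motion plan. With Lipschitz inflated dynamics, uniform sampling, an additive continuous cost, and a plan of positive safety clearance, near-optimality on the inflated problem does hold for small enough radii and a close enough root. The proof rests on three facts about winning pairs: they form an open set, they include the pairs in the interior of the goal that are under budget, and they are preserved under backward regular moves.
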